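# A Short Proof of the Skajaa–Andersen–Ye Warmstarting Bounds for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Skajaa, Andersen and Ye proposed two warm starting points for the homogeneous self-dual interior point method. For linear programs, they gave conditions on the data perturbation and on the parameters under which the worst-case iteration bound is at most that of a cold start. We reprove this result under the same conditions, using two short lemmas in place of six. One comparison of endpoints handles both residuals of the primal-dual point, and a change of parameter reduces a six-case analysis to two linear inequalities. The improvement is strict when the perturbation conditions are strict, and examples show that ties can occur otherwise. For the primal-only point we use, as the original proof does, a monotonicity property shared by all $\ell_p$ norms, and we show that it cannot be omitted.

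**Keywords** Warmstart · Interior point method · Homogeneous model · Linear programming

## 1 Introduction

Suppose that a linear program $\mathcal P$ has been solved and that its data then change slightly, giving a program $\hat{\mathcal P}$. A *warmstart* uses what is known about $\mathcal P$ to choose the first iterate for $\hat{\mathcal P}$. An interior point method cannot start at the old primal-dual optimum, which lies on the boundary of the orthant. The point must be moved inwards far enough to be well centered, while keeping its advantage over the default, or *cold*, start.

Yildirim and Wright [8] approach this problem through stored iterates of the previous run, and Engau, Anjos and Vannelli [3] through additional slack variables. Skajaa, Andersen and Ye [5] blend the old optimum with the cold start. Chen et al. [2] analyze a variant of this blend for second-order cone programs in which the old solution may be inexact. Chen, Goulart and Jones [1] construct a different, exactly centered point by smoothing.

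The main theoretical result of [5] consists of its Propositions 1 and 2, one for each of two starting points. They concern linear programs and are derived from Lemmas 2–7 of that paper. We know of no other proof of them.

The present paper gives a simpler proof, based on two observations. First, a residual of the blend is a convex combination of the residuals at the two endpoints. It therefore suffices to compare the endpoints, which can be done once for both residuals and without the blending weight $\lambda$. Second, in terms of $t=\lambda/(1-\lambda)$, the requirements on the gap and on centrality are linear. All six cases of [5] can then be read off together, with no separate derivation for each.

The elementary ingredients come from [5]. These are the triangle-inequality estimates, which that paper relates to those of [3], and the cancellation of the complementary term in a product. Our contribution is the shorter route through them, and no lemma of [5] is assumed.

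Two points about the statement deserve mention. The propositions in [5] speak of a "better" bound, while the lemmas behind them give non-strict inequalities. We prove those inequalities under the same hypotheses, add strictness under strict hypotheses, and show that strictness fails in general. Also, the proof of [5, Lemma 3] tacitly uses a monotonicity property of the norm, which we state explicitly.

Section 2 recalls the model and the complexity measure. Section 3 contains the whole proof. Section 4 gives the examples, and Section 5 concludes.

## 2 Homogeneous Self-Dual Model

Let $\hat{\mathcal P}$ be the program $\min\{c^Tx: Ax=b,\ x\ge0\}$, where $A\in\mathbb R^{m\times n}$ has full row rank. The homogeneous self-dual model [7] works with points $z=(x,\tau,y,s,\kappa)$ in which $x,\tau,s,\kappa$ are nonnegative. The residuals and the complementarity gap of $z$ are

$$
r_p(z)=Ax-b\tau,\qquad r_d(z)=c\tau-A^Ty-s,\qquad \mu(z)=\frac{x^Ts+\tau\kappa}{n+1}.
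$$

Write $e$ for the all-ones vector and $\circ$ for the entrywise product. Fix any norms on $\mathbb R^m$ and $\mathbb R^n$, and matrix norms satisfying $\|Mv\|\le\|M\|\|v\|$. For $\eta\in(0,1)$, define

$$
\begin{aligned}
\Psi(z)&=\max\{\mu(z),\ \|r_p(z)\|,\ \|r_d(z)\|\},\\
\mathcal N_2(\eta)&=\{z:\ x,\tau,s,\kappa>0,\ \ \|(x\circ s,\tau\kappa)-\mu(z)(e,1)\|_2\le\eta\mu(z)\}.
\end{aligned}
$$

Suppose that the predictor-corrector method of [4] is applied to the model from a point $z^0$ in its neighborhood $\mathcal N_2(\eta)$, where the standard radius is $\eta=1/4$. It then reaches $\Psi\le\epsilon$ in

$$
O\big(\sqrt n\,\log(\Psi(z^0)/\epsilon)\big) \tag{1}
$$

iterations [6,7]. The cold start $\mathrm C=(e,1,0,e,1)$ belongs to every $\mathcal N_2(\eta)$ and has $\mu(\mathrm C)=1$.

As in [5], comparing the worst-case complexity from $z^0$ with that from $\mathrm C$ means showing that $z^0\in\mathcal N_2(\eta)$ and comparing $\Psi(z^0)$ with $\Psi(\mathrm C)$. The bound (1) supplies this interpretation and is not used in the proofs, which hold for every $\eta\in(0,1)$.

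## 3 Warmstarting

### 3.1 The Two Starting Points

Let $\mathcal P$ have data $(A^\circ,b^\circ,c^\circ)$ and a primal-dual optimal solution $(x^*,y^*,s^*)$, so that

$$
A^\circ x^*=b^\circ,\qquad A^{\circ T}y^*+s^*=c^\circ,\qquad x^*,s^*\ge0,\qquad x^*\circ s^*=0. \tag{2}
$$

Throughout, $\lambda\in(0,1)$ and $\mu^0>0$. Both starting points of [5] have $x^0=\lambda x^*+(1-\lambda)e$ and $\tau^0=1$. Their other components are

$$
\begin{array}{llll}
\mathrm{W_P}: & y^0=0, & s^0=\mu^0(x^0)^{-1}, & \kappa^0=\mu^0,\\[2pt]
\mathrm{W_{PD}}: & y^0=\lambda y^*, & s^0=\lambda s^*+(1-\lambda)e, & \kappa^0=(x^0)^Ts^0/n,
\end{array}
$$

where the inverse is taken entrywise.

### 3.2 Comparison of Residuals

Write $(A,b,c)=(A^\circ,b^\circ,c^\circ)+(\Delta A,\Delta b,\Delta c)$, and let $\alpha,\alpha',\beta,\gamma\ge0$ satisfy

$$
\|\Delta A\|\le\alpha\|A^\circ\|,\quad \|\Delta A^T\|\le\alpha'\|A^{\circ T}\|,\quad \|\Delta b\|\le\beta\|b^\circ\|,\quad \|\Delta c\|\le\gamma\|c^\circ\|.
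$$

Put $\delta_p=\max\{(\|x^*\|+\|e\|)\alpha,\,2\beta\}$ and $\delta_d=\max\{\alpha'\|y^*\|,\,2\gamma\}$. The perturbation conditions of [5] are

$$
\delta_p\,(\|A^\circ\|+\|b^\circ\|)\le\|A^\circ e-b^\circ\|, \tag{P}
$$

$$
\delta_d\,(\|A^{\circ T}\|+\|c^\circ\|)\le\|c^\circ-e\|. \tag{D}
$$

**Lemma 1** *Let $r=r_p$ and assume* (P), *or let $r=r_d$ and assume* (D). *Then $\|r(\mathrm{W_{PD}})\|\le\|r(\mathrm C)\|$. The inequality is strict if the assumed condition is strict.*

*Proof* Let $z^*=(x^*,1,y^*,s^*,0)$. Split $r=r^\circ+\Delta r$, where $r^\circ$ is the residual for the old data. The sum $\|\Delta r(z^*)\|+\|\Delta r(\mathrm C)\|$ equals

$$
\|\Delta Ax^*-\Delta b\|+\|\Delta Ae-\Delta b\|
\qquad\text{or}\qquad
\|\Delta c-\Delta A^Ty^*\|+\|\Delta c\|.
$$

By the triangle inequality, this is at most the left side of (P) or (D), respectively. The right side of that condition is $\|r^\circ(\mathrm C)\|$. Since $r^\circ(z^*)=0$ by (2), we get

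$$
\|r(z^*)\|=\|\Delta r(z^*)\|\le\|r^\circ(\mathrm C)\|-\|\Delta r(\mathrm C)\|\le\|r(\mathrm C)\|, \tag{3}
$$

strictly if the condition is strict. The lemma follows because $r(\mathrm{W_{PD}})=\lambda r(z^*)+(1-\lambda)r(\mathrm C)$. □

### 3.3 Comparison of Gap and Centrality

Let $\xi=e^T(x^*+s^*)/n$ and, when $\xi>0$, let $\pi=\|\xi^{-1}(x^*+s^*)-e\|_2$. Set

$$
t=\frac{\lambda}{1-\lambda}>0 .
$$

**Lemma 2** *Let $\xi>0$. Then*

$$
\mu(\mathrm{W_{PD}})<1\iff t>\xi-2,
\qquad\quad
\mathrm{W_{PD}}\in\mathcal N_2(\eta)\iff t\,\xi(\pi-\eta)\le\eta .
$$

*Proof* The number $\tau^0\kappa^0$ is the mean of the entries of $x^0\circ s^0$, so it equals $\mu=\mu(\mathrm{W_{PD}})$. By (2),

$$
(1+t)^2\,x^0\circ s^0=(e+tx^*)\circ(e+ts^*)=e+t(x^*+s^*).
$$

Taking the mean of the entries, and then the deviation from the mean, gives

$$
(1+t)^2\mu=1+t\xi,\qquad (1+t)^2\|x^0\circ s^0-\mu e\|_2=t\xi\pi .
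$$

So the two properties read $1+t\xi<(1+t)^2$ and $t\xi\pi\le\eta(1+t\xi)$, which are the stated inequalities. □

### 3.4 The Main Result

For $\mathrm{W_P}$ we need the norm on $\mathbb R^n$ to satisfy

$$
0\le v\le e\ \Longrightarrow\ \|v\|\le\|e\|. \tag{M}
$$

Every $\ell_p$ norm does. This is the property used in [5, Lemma 3] to bound $\|(x^0)^{-1}\|$.

**Proposition 1** *Assume* (M) *and* (P). *Let $\psi=(\|c-e\|-\|c\|)/\|e\|$, and suppose that $0<\mu^0<\psi$ and $0<\lambda<1-\mu^0/\psi$. Then $\mathrm{W_P}\in\mathcal N_2(\eta)$ and*

$$
\mu(\mathrm{W_P})<\mu(\mathrm C),\qquad \|r_p(\mathrm{W_P})\|\le\|r_p(\mathrm C)\|,\qquad \|r_d(\mathrm{W_P})\|<\|r_d(\mathrm C)\|.
$$

*Hence $\Psi(\mathrm{W_P})\le\Psi(\mathrm C)$. This is strict if* (P) *is strict.*

*Proof* All complementary products of $\mathrm{W_P}$ equal $\mu^0$. So the point is exactly centered, and its gap is $\mu^0<\psi\le1$, the last step being the triangle inequality. Lemma 1 covers $r_p(\mathrm{W_P})=r_p(\mathrm{W_{PD}})$. Finally, $0<s^0\le\frac{\mu^0}{1-\lambda}e$ and $\frac{\mu^0}{1-\lambda}<\psi$, so (M) gives

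$$
\|r_d(\mathrm{W_P})\|=\|c-s^0\|<\|c\|+\psi\|e\|=\|c-e\|=\|r_d(\mathrm C)\|. \qquad\square
$$

To state the hypotheses of [5] for $\mathrm{W_{PD}}$, put

$$
q=\frac{\eta}{\eta+\xi(\pi-\eta)},\qquad \xi_1=\frac{\xi-1}{\xi},\qquad \xi_2=\frac{(\xi-1)^2}{\xi(\xi-2)},\qquad \xi_3=\frac{\xi-2}{\xi-1}.
$$

Here $q=+\infty$ if its denominator vanishes, and $\xi_2,\xi_3$ are used only for $\xi>2$. The six cases are as follows.

| Case | $\xi$ | $\pi$ | $\lambda\in(0,1)$ |
|---|---|---|---|
| 1 | $0<\xi\le1$ | any | $\lambda<q$ |
| 2(a) | $1<\xi\le2$ | $\pi\le\eta\xi_1$ | any |
| 2(b) | $1<\xi\le2$ | $\pi>\eta\xi_1$ | $\lambda<q$ |
| 3(a) | $\xi>2$ | $\pi\le\eta\xi_1$ | $\lambda>\xi_3$ |
| 3(b) | $\xi>2$ | $\eta\xi_1<\pi\le\eta$ | $\lambda>\xi_3$ |
| 3(c) | $\xi>2$ | $\eta<\pi<\eta\xi_2$ | $\xi_3<\lambda<q$ |

**Proposition 2** *Assume* (P), (D) *and one of the six cases. Then $\mathrm{W_{PD}}\in\mathcal N_2(\eta)$ and*

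$$
\mu(\mathrm{W_{PD}})<\mu(\mathrm C),\qquad \|r_p(\mathrm{W_{PD}})\|\le\|r_p(\mathrm C)\|,\qquad \|r_d(\mathrm{W_{PD}})\|\le\|r_d(\mathrm C)\|.
$$

*Hence $\Psi(\mathrm{W_{PD}})\le\Psi(\mathrm C)$. This is strict if* (P) *and* (D) *are strict.*

*Proof* Lemma 1 covers the residuals, so it remains to check the two inequalities of Lemma 2.

The first is automatic unless $\xi>2$. In that event the table requires $\lambda>\xi_3$, which is $t>\xi-2$.

The second is automatic unless $\pi>\eta$. In that event, since $\xi_1<1$, the table requires $\lambda<q$, which is $t\xi(\pi-\eta)<\eta$. □

This completes the proof of the main result of [5]. The threshold $\xi_2$ was never needed. It only records, for $\xi>2$ and $\pi>\eta$, when the two bounds on $t$ are compatible.

## 4 Examples

We now show that the qualifications about strictness and about the norm are necessary. In all three examples $b=b^\circ=0$, $c=c^\circ=0$ and $\beta=\gamma=0$, so $\psi=1$. Matrix norms are the induced ones.

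### 4.1 A Tie for the Primal-Dual Point

Take $m=n=1$ with the absolute value as norm. Let $A^\circ=1$, $A=\frac12$, $(x^*,y^*,s^*)=(0,-2,2)$ and $\alpha=\alpha'=\frac12$. Then (P) holds, and (D) holds with equality. Since $\xi=2$ and $\pi=0$, case 2(a) applies for every $\lambda$. However,

$$
r_d(\mathrm{W_{PD}})=\lambda-(1+\lambda)=-1,
$$

so $\Psi(\mathrm{W_{PD}})=\Psi(\mathrm C)=1$. Thus the hypotheses of Proposition 2 alone do not give strict improvement in any $\ell_p$ norm.

### 4.2 A Tie for the Primal Point

Use the maximum norm and take

$$
A^\circ=\begin{pmatrix}2&0&0\\0&1&-1\end{pmatrix},\qquad A=\begin{pmatrix}1&0&0\\0&1&0\end{pmatrix},\qquad x^*=(0,1,1),\qquad\alpha=\tfrac12 .
$$

Both sides of (P) equal $2$, and $r_p(\mathrm{W_P})=(1-\lambda,1)$. Hence $\Psi(\mathrm{W_P})=\Psi(\mathrm C)=1$ for all parameters allowed in Proposition 1.

With Euclidean vector norms, by contrast, the hypotheses of Proposition 1 always give $\Psi(\mathrm{W_P})<\Psi(\mathrm C)$. Indeed, a tie would force $\|r_p(\mathrm{W_P})\|=\|r_p(\mathrm C)\|\ge1$. By (3) and strict convexity of the Euclidean ball, $r_p(z^*)=r_p(\mathrm C)$, that is, $A^\circ e-b^\circ=\Delta A(x^*-e)$. With $a=\alpha\|A^\circ\|$, condition (P) and $e^Tx^*\ge0$ then give

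$$
a(\|x^*\|+\|e\|)+2\beta\|b^\circ\|\le a\|x^*-e\|\le a\big(\|x^*\|^2+\|e\|^2\big)^{1/2}.
$$

So $a\|x^*\|=\beta\|b^\circ\|=0$. This makes $r_p(\mathrm C)=r_p(z^*)=0$, a contradiction.

### 4.3 A Norm Without Monotonicity

Take $A=A^\circ=(1\ \ 0)$, $x^*=(0,1)$ and $\alpha=0$. Use the absolute value on $\mathbb R$ and the norm $\|v\|=|v_1|+4|v_1-v_2|$ on $\mathbb R^2$. With $\mu^0=\frac14$ and $\lambda=\frac12$, every hypothesis of Proposition 1 except (M) holds. But $s^0=(\frac12,\frac14)$, so

$$
\Psi(\mathrm{W_P})=\|s^0\|=\tfrac32>1=\Psi(\mathrm C).
$$

## 5 Conclusion and Future Work

For linear programs, the warmstarting guarantees of [5] follow from the endpoint comparison (3), the product identity in Lemma 2, and a one-line bound on the dual residual of $\mathrm{W_P}$. For $\xi>0$, the point $\mathrm{W_{PD}}$ lies in $\mathcal N_2(\eta)$ and has a smaller gap than the cold start exactly when $t>\xi-2$ and $t\xi(\pi-\eta)\le\eta$.

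Like the original results, these statements compare worst-case bounds and do not predict observed iteration counts. It would be interesting to know whether the parameter $t$ also shortens the analysis for inexact solutions of conic problems, as in [2], where the product $x^*\circ s^*$ no longer vanishes.

## References

1. Chen, Yuwen, Goulart, P., Jones, C.: *A warmstarting technique for general conic optimization in interior point methods.* arXiv:2512.00693 (2025).
2. Chen, Yushu, Yang, G., Wang, L., Gan, Q., Chen, H.: *Iteration complexity of an infeasible interior point methods for seconder-order cone programming and its warmstarting.* arXiv:2205.03570 (2022).
3. Engau, A., Anjos, M.F., Vannelli, A.: *On interior-point warmstarts for linear and combinatorial optimization.* SIAM J. Optim. 20(4), 1828–1861 (2010).
4. Mizuno, S., Todd, M.J., Ye, Y.: *On adaptive-step primal-dual interior-point algorithms for linear programming.* Math. Oper. Res. 18(4), 964–981 (1993).
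5. Skajaa, A., Andersen, E.D., Ye, Y.: *Warmstarting the homogeneous and self-dual interior point method for linear and conic quadratic problems.* Math. Program. Comput. 5(1), 1–25 (2013). Statement numbers refer to the authors' manuscript.
6. Ye, Y.: *Interior Point Algorithms: Theory and Analysis.* Wiley-Interscience (1997).
7. Ye, Y., Todd, M.J., Mizuno, S.: *An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm.* Math. Oper. Res. 19(1), 53–67 (1994).
8. Yildirim, E.A., Wright, S.J.: *Warm-start strategies in interior-point methods for linear programming.* SIAM J. Optim. 12(3), 782–810 (2002).
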